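# The Price of an Inexact Feasibility Test in Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust feasibility (DRF) problems with arbitrary convex ambiguity sets. Suppose that a worst-case expectation can be estimated to accuracy $\delta$ by reading $Q$ scenarios. How many first-order queries are needed to solve the DRF problem to tolerance $\epsilon$? We show that, in the worst case over ambiguity sets, the answer is $Q^{\Theta(1+\delta^2/\epsilon^4)}$. Hence *(i)* a test of accuracy $\epsilon^2$ always yields a solver with polynomially many queries, whatever the numbers of scenarios and decision variables, and *(ii)* a test of accuracy $\epsilon^{\alpha}$ need not do so for any $\alpha<2$. Slightly below the threshold, the number of queries is nearly linear in $Q$. Our solver never represents a worst-case distribution. On some ambiguity sets, it uses exponentially fewer queries than are needed to draw one scenario from an approximately worst-case distribution.

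**Key words:** distributionally robust optimization, stochastic first-order methods, query complexity

## 1. Introduction

Distributionally robust optimization (DRO) protects a decision against every distribution in an ambiguity set. In data-driven models these distributions live on a large number of scenarios, and even one pass over the scenarios can be expensive. This motivates methods whose cost does not grow with their number.

This paper considers the distributionally robust feasibility (DRF) problem of finding $x\in X\subseteq\mathbb R^d$ such that

$$f^i(x):=\max_{p\in\mathcal P^i}\ p^\top \mathbf F^i(x)\le 0\qquad\text{for all } i\in[m].\tag{1}$$

Here $\mathbf F^i=(F^i_1,\dots,F^i_n)$ lists convex scenario losses, and $\mathcal P^i$ is a compact convex subset of the simplex $\Delta_n$.

Im and Grigas (2023) solve (1) by combining three components: an update of $x$ along stochastic $\epsilon$-subgradients, a no-regret update of each distribution, and a final feasibility test. For a variant of the $\chi^2$-divergence set, their iteration count is essentially free of $n$ and $d$. They leave other ambiguity sets open.

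For a new ambiguity set, some cheap way of checking a given decision is unavoidable, because every solver contains one (Remark 1). We ask whether this is enough. *Does a cheap feasibility test, by itself, give a cheap solver, and how accurate must the test be?*

One might expect accuracy proportional to $\epsilon$ to suffice. On the other hand, optimization from inexact values normally requires an accuracy that shrinks with $d$. Neither describes the DRF problem. Our contributions are the following.

1. We turn any test that reads $Q$ scenarios and has accuracy $\delta\lesssim\epsilon^2/\sqrt{\log Q}$ into a solver with $\tilde O(Q(m\epsilon^{-2}+\epsilon^{-6}))$ queries. The ambiguity set is accessed only through the test (Theorem 2).

2. We determine the price of a less accurate test. For small $\epsilon$, $\delta\le\epsilon/400$ and $Q\ge\epsilon^{-5}$, the worst-case query complexity with one constraint is
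$$Q^{\Theta(1+\delta^2/\epsilon^4)}.$$
The lower bound uses affine losses and holds for every randomized algorithm, even one that knows the ambiguity set completely (Theorem 3). The loss of accuracy is caused by adaptivity: for nonadaptive tests, $\delta=\epsilon/400$ suffices.

3. We construct ambiguity sets for which every one-constraint Euclidean DRF problem is solved with $\operatorname{polylog}(n)$ queries, while sampling once from an approximately worst-case distribution takes $\Omega(n^{1/4})$ queries. The same sets show that our reduction fails in the entropy setup of mirror descent (Theorem 4).

### 1.1. Related Work

Iterative methods for robust optimization use a pessimization oracle (Mutapcic and Boyd 2009) or a no-regret adversary (Ben-Tal et al. 2015, Ho-Nguyen and Kılınç-Karzan 2018). Scalable versions exploit the form of the ambiguity set. Namkoong and Duchi (2016) treat small divergence balls. Levy et al. (2020) obtain bounds independent of $n$ for conditional value at risk and $\chi^2$ sets. Carmon and Hausler (2022) use $\tilde O(n\epsilon^{-2/3}+\epsilon^{-2})$ queries for group and $f$-divergence sets. Li (2026) studies how many samples estimate a worst-case expectation over a $\phi$-divergence ball, which is our testing problem for that family. We assume neither a divergence structure nor symmetry.

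The closest algorithmic work concerns approximately convex functions (Singer and Vondrák 2015). Risteski and Li (2016) show that, up to logarithms, the largest value error that polynomially many evaluations can tolerate is $\max\{\epsilon^2/\sqrt d,\ \epsilon/d\}$. Our upper bound replaces $d$ by $\log Q$ in the first term, using scenario subgradients sampled by the test itself. Their lower bound does not apply here, since our algorithms know the ambiguity set and can read any scenario.

We borrow several tools. These are Gaussian smoothing (Duchi et al. 2012, Nesterov and Spokoiny 2017), denoising by projection onto a polytope (Nikolov et al. 2013), reweighting of Gaussian samples (Carmon et al. 2023), and sample compression for the perceptron (Littlestone and Warmuth 1986). Lemma 1 adapts the block sensitivity argument of Nisan (1991). Our lower bound uses a collision argument as in Shoup (1997), together with the idea that a short hint can make a property much easier to test (Gur and Rothblum 2018). The main difficulty is to build such a hint into the support function of a convex set of distributions.

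### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_K$ for the projection onto $K$. Scalar functions and inequalities apply to vectors entrywise, and $\operatorname{avg}$ is the average of the entries. The vector $\xi$ is standard Gaussian in $\mathbb R^d$. The notation $\tilde O$ hides powers of $\log(2mQ/\epsilon)$.

## 2. Test-Based Meta-Algorithm for DRF

In this section, we define tests and solvers and reduce the DRF problem to producing stochastic $\epsilon$-subgradients. Proofs are collected in the appendices.

### 2.1. Feasibility Tests and Solvers

**Assumption 1 (Euclidean Setup).** The set $X$ is compact and convex with diameter at most $1$. Each $F^i_r:X\to[-1,1]$ is convex. A *query* $(i,r,x)$ returns $F_r^i(x)$ and a subgradient $\nabla F^i_r(x)$ of norm at most $1$. The sets $X$ and $\mathcal P^i$ are known.

Other bounds reduce to these by scaling. For $\epsilon\in(0,1/2]$, an *$\epsilon$-solver* is a randomized algorithm that, with probability at least $2/3$, either returns $x\in X$ with $\max_i f^i(x)\le\epsilon$ or correctly declares (1) infeasible. Let $S(\mathcal P,\epsilon)$ be the least number of queries that suffices for all $d$, $X$ and $\mathbf F$ when $m=1$ and the ambiguity set is $\mathcal P$.

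**Definition 1 (Feasibility Test).** Let $h(z):=\max_{p\in\mathcal P}p^\top z$. A *$(Q,\delta)$-test* for $\mathcal P$ is a randomized algorithm that, for every $z\in[-1,1]^n$, reads $Q\ge1$ entries of $z$ and returns a number within $\delta$ of $h(z)$ with probability at least $2/3$. Repeated reads are allowed. The test is *nonadaptive* if it chooses all positions before reading any.

Applied to $z=\mathbf F^i(x)$, a test estimates the violation $f^i(x)$. The median of $O(\log(1/\nu))$ runs fails with probability at most $\nu$.

**Remark 1 (Every Solver Contains a Test).** Run an $\epsilon$-solver on the constant losses $F_r\equiv(z_r-\tau)/2$. A correct answer shows either $h(z)\le\tau+2\epsilon$ or $h(z)>\tau$. Bisection over $\tau\in[-1,1]$, with majority votes, gives a test of accuracy $2\epsilon$ with $O(S(\mathcal P,\epsilon)\log^2(1/\epsilon))$ reads.

### 2.2. Meta-Algorithm

A vector $g$ belongs to $\partial_{\bar\epsilon}f(x)$ if $f(x')\ge f(x)+g^\top(x'-x)-\bar\epsilon$ for all $x'\in X$. An *estimator* for $f$ is a procedure that, given $x\in X$, returns a random vector $g$ with

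$$\|g\|\le1,\qquad \mathbb E g\in\partial_{\epsilon/4}f(x).\tag{2}$$

The following method is a Euclidean form of the $\epsilon$-stochastic mirror descent of Im and Grigas (2023), with the distribution updates removed.

**Algorithm 1 (Test-Based DRF Solver).** Choose $x_1\in X$ and let $T=\lceil144/\epsilon^2\rceil$. For $t=1,\dots,T$:

1. Estimate each $f^i(x_t)$ with its test, with failure probability at most $1/(6mT)$.
2. If every estimate is at most $3\epsilon/4$, return $x_t$.
3. Otherwise, let $\hat i_t$ index the largest estimate and obtain $g_t$ from the estimator for $f^{\hat i_t}$ at $x_t$.
4. Set $x_{t+1}=\Pi_X(x_t-g_t/\sqrt T)$.

If no point has been returned, declare the problem infeasible.

**Theorem 1.** *If the tests have accuracy at most $\epsilon/4$ and the estimators satisfy (2), then Algorithm 1 is an $\epsilon$-solver.*

## 3. Stochastic $\epsilon$-Subgradients from a Feasibility Test

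In this section, we build estimators from a $(Q,\delta)$-test. We fix one constraint and drop its index. Set

$$\eta=\frac{\epsilon}{400},\qquad L=3Q,\qquad W=\sqrt{2+2\ln L},\qquad \mu=\frac{\eta}{W}.$$

We assume $\mu\eta\le\delta\le\eta$. The lower bound on $\delta$ is harmless, since a test remains valid when $\delta$ is increased.

### 3.1. Reference Distribution and Local Model

An arbitrary ambiguity set has no nominal distribution, but its test supplies one. Run the test on the zero vector and pick one of its $Q$ reads uniformly. Let $q\in\Delta_n$ be the law of that position. Sampling from $q$ costs no queries. Define

$$\bar{\mathcal P}=\operatorname{conv}\{\min(p,Lq):p\in\mathcal P\},\qquad \bar h(z)=\max_{p\in\bar{\mathcal P}}p^\top z.$$

**Lemma 1.** *For all $z\in[-1,1]^n$, we have $|h(z)-\bar h(z)|\le2\delta$.*

Fix $x\in X$. Let $b=\mathbf F(x)$, and let $A$ be the matrix with rows $a_r=\nabla F_r(x)$. The *local model* and its smoothing are

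$$\psi(y)=\bar h(b+Ay)-\bar h(b),\qquad \psi_\mu(y)=\mathbb E\,\psi(y+\mu\xi).$$

Let $\hat h$ be the test, amplified to failure probability $\delta^2/4$ and clipped to $[-1,1]$. With $[\,\cdot\,]$ denoting clipping to $[-3,3]$, set

$$\hat\psi(y)=4\,\hat h\big((b+[Ay])/4\big)-\hat h(b).$$

Then $|\hat\psi|\le5$, and one evaluation costs $\tilde O(Q)$ queries, all at the point $x$. Finally, draw $r_1,\dots,r_s$ independently from $q$ and let

$$K=\operatorname{conv}\{0,a_{r_1},\dots,a_{r_s}\}.$$

**Lemma 2.** *The function $\psi$ is convex and $1$-Lipschitz, and the following hold.*

*(a) $\psi(x'-x)\le f(x')-f(x)+4\delta$ for all $x'\in X$.*

*(b) $\psi\le\psi_\mu\le\psi+\eta$ and $\mathbb E\,\psi(\mu\xi)^2\le\eta^2$.*

*(c) If $\|y_0\|\le2$ and $y=y_0+\mu\xi$, then $\mathbb E(\hat\psi(y)-\psi(y))^2\le(21\delta)^2$.*

*(d) If $s\ge4L/\eta^2$, then $\mathbb E\operatorname{dist}(g^\circ,K)\le\eta$ for each fixed $g^\circ\in A^\top\bar{\mathcal P}$.*

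Part (b) removes the dimension. Smoothing a general Lipschitz function changes it by up to $\mu\sqrt d$, whereas smoothing $\psi$ changes it by at most $\mu W$.

### 3.2. Projected Estimator

For an accurate test, we form the usual Gaussian gradient estimate and remove most of its noise by projecting onto $K$.

**Algorithm 2 (Projected Estimator).**

1. Build $K$ with $s=\lceil4L/\eta^2\rceil$.
2. Draw independent $\xi_1,\dots,\xi_M$ and set $\tilde g=\frac1{M\mu}\sum_{l=1}^M\hat\psi(\mu\xi_l)\,\xi_l$.
3. Return $g=\Pi_K(\tilde g)$.

**Proposition 1.** *If $\delta=\mu\eta$, then Algorithm 2 satisfies (2) for a suitable $M=\tilde O(\epsilon^{-4})$. It makes $\tilde O(Q\epsilon^{-4})$ queries.*

### 3.3. Fitted Estimator

The bias of $\tilde g$ can be of order $\delta/\mu$, which is too large when $\delta\gg\epsilon^2$. We then measure slopes over the longer distance $R=\delta/\eta\in[\mu,1]$, and reuse the same Gaussian samples for all directions.

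**Algorithm 3 (Fitted Estimator).** Let $k_0=\lceil\eta^{-2}\rceil$ and $\kappa=R/\mu$.

1. Build $K$ with the least $s\ge4L/\eta^2$ such that $(2s+1)^{k_0}e^{-\eta(s-k_0)/L}\le\eta$.
2. Let $\mathcal Y$ consist of the vectors of norm at most $2$ of the form $\eta(e_1+\dots+e_{k_0})$, with each $e_l\in\{0,\pm a_{r_1},\dots,\pm a_{r_s}\}$.
3. From one common sample of pairs $(\xi,\hat\psi(\mu\xi))$, compute for every $y\in\mathcal Y$ a median-of-means estimate $\hat D(y)$ of the mean of
$$V_y=R^{-1}\hat\psi(\mu\xi)\big(e^{\kappa y^\top\xi-\kappa^2\|y\|^2/2}-1\big).$$
4. Return $g\in\arg\min_{g\in K}\max_{y\in\mathcal Y}\{g^\top y-\hat D(y)\}$.

**Proposition 2.** *Algorithm 3 satisfies (2) with $\tilde O\big(Q\epsilon^{-6}(9Q)^{8\delta^2/\eta^4}\big)$ queries. If the test is nonadaptive, Step 3 can be replaced so that $\tilde O(Q\epsilon^{-3})$ queries suffice.*

### 3.4. Meta-Algorithm under Arbitrary Ambiguity Sets

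Algorithm 1 spends $\tilde O(mQ\epsilon^{-2})$ queries on its tests and calls an estimator $O(\epsilon^{-2})$ times. Theorem 1 and Propositions 1 and 2 therefore give the following.

**Theorem 2.** *Suppose that every $\mathcal P^i$ has a $(Q,\delta)$-test with $\delta\le\epsilon/400$. Then (1) has an $\epsilon$-solver whose number of queries is*

*(i) $\tilde O\big(Q(m\epsilon^{-2}+\epsilon^{-6})\big)$ if $\delta\le(\epsilon/400)^2/\sqrt{2+2\ln(3Q)}$;*

*(ii) $\tilde O\big(Q\big(m\epsilon^{-2}+\epsilon^{-8}(9Q)^{C_0\delta^2/\epsilon^4}\big)\big)$ in general, where $C_0$ is an absolute constant;*

*(iii) $\tilde O\big(Q(m\epsilon^{-2}+\epsilon^{-5})\big)$ if the tests are nonadaptive.*

**Remark 2 (Computational Cost).** In case (i), the work consists of running the tests, vector arithmetic, and projections onto $X$ and $K$. Cases (ii) and (iii) enumerate $\mathcal Y$, so they are statements about queries only. We have not optimized the constants or the powers of $1/\epsilon$.

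## 4. Lower Bounds

In this section, we show that the exponent $\delta^2/\epsilon^4$ is necessary. The auxiliary symbols here are independent of those in Section 3.

### 4.1. Ambiguity Sets with a Hidden Slope

Our loss vector has two main parts, $u$ and $v$. The part $v$ is a table that may be constant along lines of some hidden slope. A proposed slope is easy to check, but the slope is hard to find. The part $u$ proposes slopes, and the hidden slope noticeably affects the worst-case expectation only when it is proposed. A test is given $u$, whereas a solver must search for it.

Fix integers $k,\ell\ge1$, numbers $\theta\in(0,1/4]$ and $\gamma\in(0,1]$, and a prime $N$ with

$$110\le N\le\tfrac16\exp(\gamma^2k\ell/8).\tag{3}$$

**The proposals.** Let $U=[k]\times\{\pm1\}^\ell$. For $w\in[-1,1]^{k\times\ell}$ with rows $w_j$, and for $u\in\mathbb R^U$, define

$$(Gw)_{j,a}=\frac{a^\top w_j}{\ell},\qquad H_w(u)=\frac1k\sum_{j=1}^k\max_{a}\,(u-Gw)_{j,a}.$$

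Let $\bar H$ be the average of $H_w$ over all $w\in\{\pm1\}^{k\times\ell}$. Since

$$|H_w-H_{w'}|\le\|w-w'\|_1/(k\ell),\tag{4}$$

we have $|H_w-\bar H|\le1$ for every $w\in[-1,1]^{k\times\ell}$.

**Lemma 3.** *There are sign matrices $w^\pi$, $\pi\in\mathbb Z_N$, with the following property. Let $D_\pi=H_{w^\pi}-\bar H$. For every $u\in\mathbb R^U$, fewer than $J=\lceil|U|\ln(5/\gamma)\rceil+1$ indices $\pi$ satisfy $|D_\pi(u)|>\gamma$.*

**The table.** Let $V=\mathbb Z_N^2$. The lines of slope $\pi$ are the level sets of $\omega\mapsto\omega_2-\pi\omega_1$. For $b\in[-1,1]^V$, let $(P_\pi b)_\omega$ be the average of $b$ on the line of slope $\pi$ through $\omega$, minus $\operatorname{avg}b$. Put $\lambda_\pi(b)=\operatorname{avg}\big((P_\pi b)^2\big)$.

For uniform $\omega$ and $\pi\ne\pi'$, the variables $\omega_2-\pi\omega_1$ and $\omega_2-\pi'\omega_1$ are independent. So the $P_\pi$ are orthogonal projections onto mutually orthogonal subspaces, and $\sum_\pi\lambda_\pi(b)\le1$. For $v\in\mathbb R^V$, define

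$$\phi_\pi(v)=\varphi\big(\lambda_\pi(\tanh v)\big),\qquad\varphi(\lambda)=(\lambda-\tfrac12)_+^3.$$

At most one $\phi_\pi(v)$ is nonzero. We join the two parts by

$$H(u,v)=\bar H(u)+\operatorname{avg}\ln\cosh v+\frac1{100}\sum_\pi\phi_\pi(v)\big(e^{D_\pi(u)}-1\big).\tag{5}$$

**Lemma 4.** *The function $H$ is convex, and $|H-H_\infty|\le2$, where $H_\infty(u,v)=\frac1k\sum_j\max_a u_{j,a}+\operatorname{avg}|v|$.*

**The ambiguity set.** The function $H_\infty$ is the support function of

$$\mathcal W=\Big\{(y,y'):\ y\ge0,\ \ \sum_a y_{j,a}=\tfrac1k\ \ \forall j,\ \ |y'_\omega|\le N^{-2}\ \ \forall\omega\Big\}.$$

By Lemma 4, the convex conjugate $H^*$ is finite exactly on $\mathcal W$, where $|H^*|\le2$.

The scenarios are the elements of $U$, the pairs $(\omega,\pm)$ with $\omega\in V$, and two further scenarios $\pm$. Thus $n=k2^\ell+2N^2+2$. With $Z=1+4\theta$, let $\mathcal P$ consist of the vectors

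$$p_{j,a}=\frac{y_{j,a}}Z,\qquad p_{\omega,\pm}=\frac{\theta(N^{-2}\pm y'_\omega)}Z,\qquad p_\pm=\frac{\theta(1\mp t/2)}Z,$$

where $(y,y')\in\mathcal W$ and $H^*(y,y')\le t\le2$. These entries are nonnegative and sum to one. Hence $\mathcal P$ is a compact convex subset of $\Delta_n$.

**Lemma 5.** *The set $\mathcal P$ has a test of accuracy $\theta\gamma$ with $O\big(|U|\gamma^{-2}\log^2(|U|/\gamma)\big)$ reads.*

**The instances.** Let $\beta=1+\ln\cosh2-1/5000$ and $\Delta=\theta/(5000Z)\ge\theta/10^4$. For $w\in[-1,1]^{k\times\ell}$ and $\zeta\in\{\pm1\}^V$, define $z(w,\zeta)\in[-1,1]^n$ by

$$z_{j,a}=\theta\big((Gw)_{j,a}-\beta\big),\qquad z_{\omega,\pm}=\pm\zeta_\omega,\qquad z_\pm=\pm1.$$

Draw $\pi$ uniformly from $\mathbb Z_N$. In the *null model*, $\zeta$ is uniform and independent of $\pi$. In the *planted model*, $\zeta$ is constant on each line of slope $\pi$, with independent uniform signs on the $N$ lines.

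**Lemma 6.** *We always have $h(z(0,\zeta))=\Delta$. Moreover:*

*(a) In the null model, with probability at least $1-12/N$, we have $h(z(w,\zeta))=\Delta$ for all $w$.*

*(b) In the planted model, with probability at least $1-10/N$, we have $h(z(w^\pi,\zeta))\le0$.*

*(c) For an algorithm reading at most $T$ entries of $\zeta$, the two joint laws of $\pi$ and its output are within total variation distance $T^2/(2N)$.*

*(d) Let $w(\cdot)$ be a linear map from $X$ into $[-1,1]^{k\times\ell}$ whose image contains every $w^\pi$. If $\epsilon<\Delta$, then any $\epsilon$-solver for the instances $\mathbf F(x)=z(w(x),\zeta)$ needs at least $\sqrt N/2$ queries.*

### 4.2. The Tight Trade-Off

Let $S^*(Q,\delta,\epsilon)$ be the supremum of $S(\mathcal P,\epsilon)$ over all $n$ and all ambiguity sets $\mathcal P\subseteq\Delta_n$ that have a $(Q,\delta)$-test. The following is our main result.

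**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, all $0\le\delta\le\epsilon/400$ and all integers $Q\ge\epsilon^{-5}$,*

$$Q^{\,c(1+\delta^2/\epsilon^4)}\ \le\ S^*(Q,\delta,\epsilon)\ \le\ Q^{\,C(1+\delta^2/\epsilon^4)}.$$

For example, there are ambiguity sets for which every decision can be checked to accuracy $\epsilon^{3/2}$ with $\lceil\epsilon^{-5}\rceil$ queries, while solving to the coarser tolerance $\epsilon$ takes $\exp(\Omega(\epsilon^{-1}\log\epsilon^{-1}))$ queries.

### 4.3. Worst-Case Distributions and the Entropy Setup

One could try to prove Theorem 2 by first extracting a worst-case distribution from the test. We show that this is impossible.

An *$\alpha$-sampler* for $\mathcal P$ reads entries of any given $z\in[-1,1]^n$ and outputs one random scenario. The law $\hat p$ of its output must satisfy $\|\hat p-p\|_1\le\alpha$ for some $p\in\mathcal P$ with $p^\top z\ge h(z)-\alpha$.

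**Theorem 4.** *For infinitely many $n$, there is an ambiguity set $\mathcal P\subseteq\Delta_n$ such that:*

*(i) $S(\mathcal P,1/\ln n)\le(\ln n)^{O(1)}$.*

*(ii) Every $10^{-6}$-sampler for $\mathcal P$ needs $\Omega(n^{1/4})$ reads.*

*(iii) For some $d\le\sqrt n$, every $10^{-5}$-solver on $X=\Delta_d$, for affine losses with $|F_r|\le1$ and $\|\nabla F_r\|_\infty\le1$, needs $\Omega(n^{1/4})$ queries.*

**Remark 3 (No-Regret Distribution Updates).** Suppose a rule producing $p_1,p_2,\dots\in\mathcal P$ has expected weighted regret at most $\alpha$ against every constant loss sequence. Drawing a scenario from the weighted average of its iterates is then an $\alpha$-sampler. On the sets of Theorem 4, the distribution update required by the meta-algorithms of Ho-Nguyen and Kılınç-Karzan (2018) and Im and Grigas (2023) therefore costs $\Omega(n^{1/4})$ queries at small constant regret, however it is implemented.

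## 5. Conclusion

We determined how accurate a feasibility test must be to yield a DRF solver for an arbitrary ambiguity set. The threshold is $\epsilon^2$, and above it the exponent of the query complexity grows as $\delta^2/\epsilon^4$. The resulting solver can be exponentially cheaper than sampling a worst-case distribution. It remains open to find the best power of $1/\epsilon$ in Theorem 2(i), and to identify the norms between the Euclidean and entropy setups for which such a reduction exists.

## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof for Theorem 1

With probability at least $5/6$, all estimates in Step 1 are accurate to $\epsilon/4$. On this event, any returned point is $\epsilon$-feasible, and every step is taken with $f^{\hat i_t}(x_t)>\epsilon/2$.

It remains to exclude a false declaration of infeasibility. Suppose $x^*$ satisfies (1), and let $\bar g_t$ be the mean of $g_t$ given the history up to the choice of $\hat i_t$. On the event above, (2) gives $\bar g_t^\top(x_t-x^*)>\epsilon/4$.

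The variables $(\bar g_t-g_t)^\top(x_t-x^*)$, set to zero after termination, are martingale differences. Each lies conditionally in an interval of length $2$. By the Azuma–Hoeffding inequality, their sum exceeds $2\sqrt T$ with probability at most $e^{-2}<1/6$.

If all $T$ steps are taken, summing
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\frac{2}{\sqrt T}\,g_t^\top(x_t-x^*)+\frac1T$$
gives $\sum_tg_t^\top(x_t-x^*)\le\sqrt T$. Outside the two failure events, this implies $T\epsilon/4<3\sqrt T$, contrary to the choice of $T$. ∎

### A.2. Proof for Lemma 1

Fix $p\in\mathcal P$ and let $B=\{r:p_r>Lq_r\}$. It suffices to prove $p(B)\le2\delta$, because $\|p-\min(p,Lq)\|_1\le p(B)$.

If $B$ is nonempty, then $Lq(B)<p(B)\le1$. So the test on input $0$ reads a position in $B$ with probability at most $Qq(B)<1/3$. Run the test on $0$ and on the indicator $\mathbb 1_B$ with the same random bits. With positive probability, both runs are correct and neither reads $B$. Their outputs then coincide, so $p(B)\le h(\mathbb 1_B)\le h(0)+2\delta=2\delta$. ∎

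### A.3. Proof for Lemma 2

Every $p\in\bar{\mathcal P}$ satisfies $0\le p\le Lq$ and $\|p\|_1\le1$. Hence $\psi$ is convex and $1$-Lipschitz, $\bar h$ is monotone, and for all $\tau\ge0$,

$$|\bar h(z+e)-\bar h(z)|\le\bar h(|e|)\le\tau+L\sum_rq_r(|e_r|-\tau)_+.\tag{6}$$

We also use the Gaussian tail bound $\mathbb P(|a_r^\top\xi|>t)\le e^{-t^2/2}$ for $t\ge0$.

*(a)* Convexity gives $b+A(x'-x)\le\mathbf F(x')$. Apply the monotonicity of $\bar h$, and then Lemma 1 at $\mathbf F(x')$ and $\mathbf F(x)$.

*(b)* By Cauchy–Schwarz, $\bar h(|A\xi|)^2\le\bar h((A\xi)^2)$. The tail bound gives $\mathbb E((a_r^\top\xi)^2-\tau)_+\le2e^{-\tau/2}$. Taking $\tau=2\ln L$ in (6) yields $\mathbb E\,\bar h(|A\xi|)^2\le W^2$.

Since $|\psi(y+\mu\xi)-\psi(y)|\le\mu\bar h(|A\xi|)$ and $\mu W=\eta$, both upper bounds follow. The inequality $\psi\le\psi_\mu$ is Jensen's.

*(c)* On each input, $\hat h$ has root mean square error at most $2\delta$ relative to $h$, and hence at most $4\delta$ relative to $\bar h$. So $\hat\psi(y)$ has root mean square error at most $20\delta$ relative to $\bar h(b+[Ay])-\bar h(b)$.

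Clipping changes entry $r$ by at most $(\mu|a_r^\top\xi|-1)_+$. The second moment of this quantity is at most
$$\int_0^\infty2t\,e^{-(1+t^2)/(2\mu^2)}\,dt=2\mu^2e^{-1/(2\mu^2)}.$$
By (6) with $\tau=0$ and Minkowski's inequality, clipping adds a root mean square error of at most
$$\sqrt2\,\mu L\,e^{-(1+\ln L)/(2\eta^2)}\le\sqrt2\,\mu\, e^{-1/(2\eta^2)}\le\mu\eta\le\delta.$$

*(d)* Write $g^\circ=A^\top p$ with $p\in\bar{\mathcal P}$. Let $c_j=p_{r_j}/(sq_{r_j})$, $g'=\sum_jc_ja_{r_j}$ and $\Omega=\sum_jc_j$. Then $\mathbb Eg'=g^\circ$ and $\mathbb E\Omega\le1$. Both $\mathbb E\|g'-g^\circ\|^2$ and $\operatorname{Var}\Omega$ are at most $L/s$. The point $g'/\max\{1,\Omega\}$ lies in $K$ and is within $(\Omega-1)_+$ of $g'$. Thus $\mathbb E\operatorname{dist}(g^\circ,K)\le2\sqrt{L/s}\le\eta$. ∎

### A.4. Proof for Proposition 1

Gaussian integration by parts gives

$$g^\circ:=\nabla\psi_\mu(0)=\mu^{-1}\mathbb E[\psi(\mu\xi)\xi]=\mathbb E\nabla\psi(\mu\xi)\in A^\top\bar{\mathcal P}.$$

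By convexity and Lemma 2(b), for all $y$ and all $R\in(0,1]$,

$$(g^\circ)^\top y\le\frac{\psi_\mu(Ry)-\psi_\mu(0)}R\le\psi_\mu(y)-\psi_\mu(0)\le\psi(y)+\eta.\tag{7}$$

Lemma 2(c) and Cauchy–Schwarz, applied in each unit direction, give $\|\mathbb E\tilde g-g^\circ\|\le21\delta/\mu=21\eta$.

Condition on $K$, and let $\Xi=\max_j|a_{r_j}^\top(\tilde g-\mathbb E\tilde g)|$. The variables $Y_l=\hat\psi(\mu\xi_l)/\mu$ satisfy $\mathbb EY_l^2\le(W+21\eta)^2\le4W^2$. The tail bound gives $\mathbb E\max_{j,l}(a_{r_j}^\top\xi_l)^2\le2+2\ln(sM)$. By symmetrization, the maximal inequality for Rademacher sums, and Cauchy–Schwarz,

$$\mathbb E\,\Xi\le\frac{2\sqrt{2\ln(2s)}}M\,\mathbb E\Big[\max_{j,l}|a_{r_j}^\top\xi_l|\Big(\sum_lY_l^2\Big)^{1/2}\Big]\le\frac{4W\sqrt{2\ln(2s)\,(2+2\ln(sM))}}{\sqrt M}.$$

This is at most $\eta^2/2$ for some $M=\tilde O(\eta^{-4})$.

Let $g'=\Pi_K(g^\circ)$. The optimality condition for $g=\Pi_K(\tilde g)$ gives
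$$\|g-g'\|^2\le(\tilde g-g')^\top(g-g')\le2\,\Xi+\|\mathbb E\tilde g-g'\|\,\|g-g'\|.$$
Hence $\|g-g'\|\le\|\mathbb E\tilde g-g'\|+\sqrt{2\,\Xi}$, and
$$\mathbb E\|g-g^\circ\|\le2\,\mathbb E\operatorname{dist}(g^\circ,K)+21\eta+\eta\le24\eta.$$

By (7) and Lemma 2(a), $\mathbb Eg^\top(x'-x)\le f(x')-f(x)+29\eta$ for all $x'\in X$. As $g\in K$ has norm at most $1$, this proves (2). The number of queries is $s+\tilde O(MQ)$. ∎

### A.5. Proof for Proposition 2

Note that $s=\tilde O(Q\eta^{-3})$ and $\log|\mathcal Y|\le k_0\log(2s+1)=\tilde O(\eta^{-2})$.

*Step 1: the slope estimates.* We claim that, for a nonrandom $g^\circ\in A^\top\bar{\mathcal P}$, with probability at least $1-\eta$,

$$(g^\circ)^\top y-43\eta\le\hat D(y)\le\psi(y)+44\eta\qquad\text{for all }y\in\mathcal Y.\tag{8}$$

Take $g^\circ=\nabla\psi_\mu(0)$ and condition on $\mathcal Y$. A Gaussian change of measure gives
$$\mathbb EV_y=\big(\mathbb E\hat\psi(Ry+\mu\xi)-\mathbb E\hat\psi(\mu\xi)\big)/R.$$
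By Lemma 2(c), this is within $42\delta/R=42\eta$ of the difference quotient in (7). Also $\mathbb EV_y^2\le25e^{4\kappa^2}/R^2$.

Use $O(\log(|\mathcal Y|/\eta))$ groups of $\lceil100e^{4\kappa^2}/\delta^2\rceil$ samples. By Chebyshev's inequality, each group mean is accurate to $\eta$ with probability at least $3/4$. So all medians are accurate to $\eta$ with probability at least $1-\eta$, and (7) gives (8). The query bound follows from $\delta\ge\eta^2/W$ and
$$e^{4\kappa^2}=(eL)^{8\delta^2/\eta^4}\le(9Q)^{8\delta^2/\eta^4}.$$

For a nonadaptive test, take instead $g^\circ=A^\top p$, where $p$ maximizes $p^\top b$ over $\bar{\mathcal P}$. Then $(g^\circ)^\top y\le\psi(y)$. One query at position $r$ reveals $(b+Ay)_r$ for every $y$. We can therefore run the test on $b$ and on all vectors $(b+Ay)/4$, $y\in\mathcal Y$, using the same $Q$ queries. By Lemma 1, medians of $O(\log(|\mathcal Y|/\eta))$ such runs give estimates with $|\hat D(y)-\psi(y)|\le15\delta$ on $\mathcal Y$, with probability at least $1-\eta$. This again implies (8).

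*Step 2: approximating a direction.* Fix $x'\in X$ and let $y^*=x'-x$. Start from $y=0$. While some $j$ has $|a_{r_j}^\top(y^*-y)|>\eta$, add $\pm\eta a_{r_j}$ to $y$, with the sign of this inner product. Each update decreases $\|y^*-y\|^2$ by more than $\eta^2$. The process therefore stops within $k_0$ updates, at a point $y\in\mathcal Y$ with

$$\|y-y^*\|\le1,\qquad\max_j|a_{r_j}^\top(y-y^*)|\le\eta.\tag{9}$$

Let $B(y)=\{r:|a_r^\top(y-y^*)|>\eta\}$. Each of the $(2s+1)^{k_0}$ formal sums defining $\mathcal Y$ involves at most $k_0$ samples. For a fixed formal sum, the probability that $q(B(y))>\eta/L$ while all other samples avoid $B(y)$ is at most $e^{-\eta(s-k_0)/L}$. By the choice of $s$, with probability at least $1-\eta$, the point in (9) satisfies $q(B(y))\le\eta/L$. Then (6) with $\tau=\eta$ gives

$$\psi(y)\le\psi(y^*)+2\eta.\tag{10}$$

*Step 3: the fitted vector.* Suppose (8) and (10) hold. Comparison with $\Pi_K(g^\circ)$ shows that the optimal value in Step 4 of Algorithm 3 is at most $43\eta+2\operatorname{dist}(g^\circ,K)$. Since $g\in K$, (9) gives

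$$g^\top y^*\le g^\top y+\eta\le\hat D(y)+44\eta+2\operatorname{dist}(g^\circ,K)\le\psi(y^*)+90\eta+2\operatorname{dist}(g^\circ,K).$$

The remaining event has probability at most $2\eta$, and there $g^\top y^*-\psi(y^*)\le2$. Lemma 2(d) now gives $\mathbb Eg^\top y^*\le\psi(y^*)+96\eta$. By Lemma 2(a), this is at most $f(x')-f(x)+100\eta$, which proves (2). ∎

## Appendix B. Proofs for Section 4

### B.1. Proof for Lemma 3

For a sign matrix $w$, the function $H_w-\bar H$ is unchanged if a constant is added to a block $(u_{j,a})_a$. We may thus assume that each block has maximum $0$. Since $|Gw|\le1$, raising entries below $-2$ to $-2$ also changes nothing. So it suffices to consider $u\in[-2,0]^U$.

This cube has a $\gamma/4$-net in the supremum norm with at most $(5/\gamma)^{|U|}$ points. As $H_w-\bar H$ is $2$-Lipschitz in that norm, it suffices to count the indices with $|D_\pi|>\gamma/2$ at net points.

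Choose the $w^\pi$ independently and uniformly. By (4), McDiarmid's inequality and (3), at each net point
$$\mathbb P(|D_\pi(u)|>\gamma/2)\le2e^{-\gamma^2k\ell/8}\le\frac1{3N}.$$
The probability that $J$ indices do this at some net point is at most $(5/\gamma)^{|U|}3^{-J}<1$. ∎

### B.2. Proof for Lemma 4

On $[0,1]$, we have $\varphi\le1/8$, $\varphi'\le3/4$ and $\varphi''\le3$. The bound $|H_w-\bar H|\le1$ at $w=0$ gives $|H-H_\infty|\le1+\ln2+(e-1)/800<2$.

We first prove that
$$\Gamma(D,v)=\operatorname{avg}\ln\cosh v+\frac1{100}\sum_\pi\phi_\pi(v)(e^{D_\pi}-1)$$
is convex in the independent variables $(D,v)\in[-1,1]^N\times\mathbb R^V$. It is twice continuously differentiable. Let dots denote derivatives along a line, and let $b=\tanh v$. The first term has second derivative $\mathcal E=\operatorname{avg}((1-b^2)\dot v^2)$. Moreover, $\operatorname{avg}\dot b^2\le\mathcal E$ and $\operatorname{avg}|\ddot b|\le2\mathcal E$.

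At any point, only an index with $\lambda:=\lambda_\pi(b)>1/2$ contributes to the second derivative of the sum, and there is at most one such index. Using $\lambda\le1$ and $|P_\pi b|\le2$, we get
$$\dot\lambda^2=4\big(\operatorname{avg}(\dot b\,P_\pi b)\big)^2\le4\mathcal E,\qquad|\ddot\lambda|=\big|2\operatorname{avg}\big((P_\pi\dot b)^2\big)+2\operatorname{avg}(\ddot b\,P_\pi b)\big|\le10\,\mathcal E.$$
For $\phi=\varphi(\lambda)$, this gives $|\ddot\phi|\le20\,\mathcal E$ and $\dot\phi^2/\phi=9(\lambda-\frac12)\dot\lambda^2\le18\,\mathcal E$. The second derivative of $\phi\,(e^{D_\pi}-1)$ is therefore
$$\ddot\phi\,(e^{D_\pi}-1)+e^{D_\pi}\big(2\dot\phi\dot D_\pi+\phi\dot D_\pi^2\big)\ge-2|\ddot\phi|-3\dot\phi^2/\phi\ge-94\,\mathcal E.$$
Hence $\ddot\Gamma\ge0$.

Now fix $(u_0,v_0)$, and let $\alpha_\pi$ be the partial derivative of $\Gamma$ in $D_\pi$ at $(D(u_0),v_0)$. Then $\alpha_\pi\ge0$ and $\sum_\pi\alpha_\pi\le e/800<1$. The tangent inequality for $\Gamma$ gives
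$$H(u,v)\ge\Big(1-\sum_\pi\alpha_\pi\Big)\bar H(u)+\sum_\pi\alpha_\pi H_{w^\pi}(u)+(\text{an affine function of }v),$$
with equality at $(u_0,v_0)$. The right side is convex. So $H$ is a supremum of convex functions. ∎

### B.3. Proof for Lemma 5

For $z\in[-1,1]^n$, put
$$u_{j,a}=\frac{z_{j,a}}\theta,\qquad v_\omega=z_{\omega,+}-z_{\omega,-},\qquad\sigma=\frac{z_+-z_-}2,\qquad\Lambda=\operatorname{avg}_\omega(z_{\omega,+}+z_{\omega,-})+z_++z_-.$$
Then $p^\top z=\frac\theta Z\big(\Lambda+y^\top u+(y')^\top v-t\sigma\big)$. We maximize over $(y,y',t)$ and use $H^{**}=H$ to obtain

$$\frac Z\theta\,h(z)=\begin{cases}\Lambda+\sigma H(u/\sigma,v/\sigma),&\sigma>0,\\ \Lambda+H_\infty(u,v)-2\sigma,&\sigma\le0.\end{cases}\tag{11}$$

It suffices to estimate the right side to accuracy $\gamma$. The test reads $|U|+2$ entries to learn $u$ and $\sigma$.

If $\sigma\le0$, the only unknown quantity is an average over $\omega$ of terms bounded by $4$. If $\sigma>0$, the same holds apart from the last term of (5), because $0\le\sigma\ln\cosh(v_\omega/\sigma)\le2$. In both cases, $O(\gamma^{-2})$ samples estimate this average to $\gamma/2$ with probability at least $5/6$.

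It remains to estimate $\frac\sigma{100}\Sigma$ for $0<\sigma\le1$, where
$$\Sigma=\sum_\pi\varphi(\lambda_\pi(b))\,c_\pi,\qquad b=\tanh(v/\sigma),\qquad c_\pi=e^{D_\pi(u/\sigma)}-1.$$
The coefficients $c_\pi\in[-2,2]$ are known. By Lemma 3, the list $\mathcal L=\{\pi:|D_\pi(u/\sigma)|>\gamma\}$ has fewer than $J$ elements.

We have $\lambda_\pi(b)=\mathbb E[b_\omega b_{\omega'}-b_\omega b_{\omega''}]$. Here $\omega,\omega''$ are independent and uniform, and $\omega'$ is uniform on the line of slope $\pi$ through $\omega$. So $O(J\gamma^{-2}\log J)$ reads give estimates $\hat\lambda_\pi\in[0,1]$, $\pi\in\mathcal L$, that are all accurate to $\gamma$ with probability at least $5/6$.

Let $\hat\pi$ have the largest estimate. Estimate $\Sigma$ by $\varphi(\hat\lambda_{\hat\pi})c_{\hat\pi}$, or by $0$ if $\mathcal L$ is empty. At most one term of $\Sigma$ is nonzero, and the error has three sources:

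- A term outside $\mathcal L$ has $|c_\pi|\le2\gamma$ and contributes at most $\gamma/4$.
- The term $\hat\pi$ is estimated to within $2\cdot\frac34\gamma$.
- If another $\pi\in\mathcal L$ has $\lambda_\pi>1/2$, then $\lambda_\pi\le\lambda_{\hat\pi}+2\gamma<\frac12+2\gamma$. Its term is at most $3\gamma$ in absolute value.

The total error in (11) is at most $\gamma/2+5\gamma/100<\gamma$. ∎

### B.4. Proof for Lemma 6

For a sign matrix $w'$, we have $H_{w'}(Gw)=\|w-w'\|_1/(k\ell)=1-\operatorname{avg}(ww')$, where the product is entrywise. In particular, $\bar H(Gw)=1$. The vector $z(w,\zeta)$ has $\Lambda=0$, $\sigma=1$, $v=2\zeta$ and $u=Gw-\beta\mathbb 1$. By (11),

$$h(z(w,\zeta))=\frac\theta Z\Big[\frac1{5000}+\frac1{100}\sum_{\pi'}\phi_{\pi'}(2\zeta)\big(e^{-\operatorname{avg}(ww^{\pi'})}-1\big)\Big].\tag{12}$$

This equals $\Delta$ at $w=0$.

*(a)* The average of $N$ independent signs has fourth moment at most $3/N^2$. By Jensen's inequality, $\mathbb E\lambda_{\pi'}(\zeta)^2\le3/N^2$, so $\mathbb P(\lambda_{\pi'}(\zeta)>1/2)\le12/N^2$. Also $\lambda_{\pi'}(\tanh2\zeta)=\tanh^2(2)\,\lambda_{\pi'}(\zeta)$. A union bound shows that the sum in (12) vanishes with probability at least $1-12/N$.

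*(b)* By Markov's inequality, $(\operatorname{avg}\zeta)^2\le1/10$ with probability at least $1-10/N$. In that case,
$$\lambda_\pi(\tanh2\zeta)=\tanh^2(2)\big(1-(\operatorname{avg}\zeta)^2\big)\ge5/6.$$
So $\phi_\pi(2\zeta)\ge1/27$, and the other terms vanish. At $w=w^\pi$, the bracket in (12) is at most $1/5000-(1-e^{-1})/2700<0$.

*(c)* Couple the models by using the same $\pi$ and the same random bits. Answer each new position with the same fresh sign in both runs. This is valid until two distinct positions read lie on one line of slope $\pi$. In the null run, the positions are independent of $\pi$, and each pair determines at most one slope. The coupling therefore fails with probability at most $\binom T2/N$.

*(d)* Each query reveals at most one entry of $\zeta$. By (a), a solver declares infeasibility with probability at least $2/3-12/N$ in the null model. By (b), it does so with probability at most $1/3+10/N$ in the planted model. By (c) and $N\ge110$, its number of queries $T$ satisfies $T^2/(2N)\ge1/3-22/N\ge1/8$. ∎

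### B.5. Proof for Theorem 3

The upper bound follows from Theorem 2(ii) and $Q\ge\epsilon^{-5}$. For the lower bound, note that a small $\epsilon_0$ makes $Q$ larger than any given constant.

Suppose first that $\delta<\epsilon^2$. The set $\Delta_Q$ has an exact test with $Q$ reads. A solver must distinguish the zero losses from each instance in which one loss is the constant $1$. On the zero losses, it must therefore read each position with probability at least $1/3$. This takes at least $Q/3$ queries, which suffices.

Now suppose that $\delta\ge\epsilon^2$. Choose
$$\theta=2\cdot10^4\epsilon,\qquad k=\Big\lfloor\frac1{4\theta^2}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\log_2Q}{10}\Big\rfloor,\qquad\gamma=\frac\delta\theta.$$
Then $\gamma^2k\ell/8\ge c_1(\delta^2/\epsilon^4)\ln Q$ for an absolute constant $c_1>0$. By Bertrand's postulate, for small $\epsilon_0$ there is a prime $N\ge\frac1{12}Q^{c_1\delta^2/\epsilon^4}$ satisfying (3).

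We have $k\gamma^{-2}\le\delta^{-2}\le Q^{4/5}$ and $2^\ell\le Q^{1/10}$. By Lemma 5, $\mathcal P$ has a test of accuracy $\delta$ with $O(Q^{9/10}\log^2Q)\le Q$ reads.

Let $\rho=\theta/\sqrt\ell$, $X=[-\rho,\rho]^{k\times\ell}$ and $w(x)=x/\rho$. The diameter of $X$ is $2\theta\sqrt k\le1$. The gradient of $F_{j,a}$ is $a/\sqrt\ell$ in block $j$ and zero elsewhere, and the other losses are constant. So Assumption 1 holds.

Since $\Delta\ge2\epsilon$, Lemma 6(d) gives
$$S(\mathcal P,\epsilon)\ge\sqrt N/2\ge Q^{c_1\delta^2/(4\epsilon^4)}\ge Q^{(c_1/8)(1+\delta^2/\epsilon^4)}.\qquad∎$$

### B.6. Proof for Theorem 4

For a large prime $N$, take $\theta=1/4$, $\ell=1$, $\gamma=(\ln N)^{-3}$ and $k=\lceil8\gamma^{-2}\ln(6N)\rceil$. Then (3) holds, $n=\Theta(N^2)$ and $\Delta=1/40000$.

*(i)* Lemma 5 gives a test with $Q=(\ln n)^{O(1)}$ and $\delta=O((\ln n)^{-3})$. For large $N$, Theorem 2(i) applies with $\epsilon=1/\ln n$.

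*(ii)* Run an $\alpha$-sampler with $T$ reads on $z(0,\zeta)$. Let $I$ be its output and $\hat p$ the law of $I$ given $\zeta$. The vector $e^\pi=z(w^\pi,\zeta)-z(0,\zeta)$ does not depend on $\zeta$, and its entries are bounded by $1/4$. Since $z(\pm w^\pi,\zeta)=z(0,\zeta)\pm e^\pi$, the definition of a sampler gives
$$\pm\,\hat p^\top e^\pi\le h(z(\pm w^\pi,\zeta))-h(z(0,\zeta))+2\alpha.$$

By Lemma 6(a), $\mathbb E\,e^\pi_I\ge-2\alpha-O(1/N)$ in the null model. By Lemma 6(b), $\mathbb E\,e^\pi_I\le-\Delta+2\alpha+O(1/N)$ in the planted model. By Lemma 6(c), these expectations differ by at most $T^2/(4N)$. For $\alpha=10^{-6}$, we have $\Delta>4\alpha$, so $T=\Omega(\sqrt N)=\Omega(n^{1/4})$.

*(iii)* Take $X=\Delta_N$ and $w(x)=\sum_\pi x_\pi w^\pi$. The losses are affine, their gradients have entries bounded by $1/4$, and $N\le\sqrt n$. Since $10^{-5}<\Delta$, Lemma 6(d) gives the claim. ∎
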